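Claude

*Autonomous unpublished manuscript*

46B03, 46B07, 46B10, 47H05, 49N15.

# AUTOCONJUGATE FUNCTIONS AND A REFLEXIVE SPACE WHICH IS ISOMORPHIC BUT NEVER ISOMETRIC TO ITS DUAL

We construct a real separable superreflexive Banach space $Z$, isomorphic to its dual, on which no real-valued function equals its Fenchel conjugate, whichever isomorphism is used to identify $Z$ with $Z^*$. Equivalently, no equivalent norm makes $Z$ isometric to its dual. The obstruction is the parity of a winding number.

## 1. INTRODUCTION

Penot [**15**] and Svaiter [**18**] proved that every maximal monotone operator on a reflexive Banach space $X$ has a convex representation on $Z=X\times X^*$ which equals its Fenchel conjugate, once $Z$ is identified with $Z^*$ by exchanging the factors. Explicit formulas followed in [**2**, **16**]. Penot derives this from an abstract principle [**15**, Proposition 6]: under two mild conditions on a duality $D$, every function $p\geqslant p^D$ dominates a fixed point of $D$. His argument also uses the inequality $f^{DD}\leqslant f$. This holds for symmetric couplings, which cover his application, and symmetry is assumed in the later theorems of [**7**, **14**]. It cannot be omitted (Example 2 below); Hilbert space equations of this type without solutions appear in the work of Iusem, Reem and Reich [**9**, **17**]. In such examples, however, a better choice of coupling restores a fixed point. This raises the following problem. If a reflexive space $Z$ is isomorphic to $Z^*$, can the isomorphism $T:Z\to Z^*$ be chosen so that $q^*\circ T=q$ has a real-valued solution?

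We show that it cannot always be so chosen (Theorem 8). On the superreflexive space constructed here, the conclusion of Penot's principle fails for every isomorphism onto the dual. For one of them it fails even though $p$ can be taken with $p^D\leqslant p\leqslant(1+\varepsilon)p^D$. No renorming makes the space isometric to its dual, and no isomorphism onto its dual is symmetric or skew-symmetric. We also obtain finite-dimensional spaces which are almost isometric to their duals but arbitrarily far from every space isometric to its dual. We know of no earlier examples of either kind.

The construction combines two known techniques. Random norms with few operators go back to Gluskin [**8**]. Bourgain [**3**] and Szarek [**19**] glued them into infinite-dimensional spaces, and Mankiewicz [**13**] used them to obtain multiplicative functionals on the algebra of operators. The winding number is the one used by Kazhdan [**12**] and by Exel and Loring [**6**] for almost commuting unitaries such as those of Voiculescu [**20**]. We link the two by means of a circle of random norms on which duality acts as the antipodal map, sampled at an odd number of points.

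## 2. PAIRINGS

All Banach spaces are real. This section is elementary, and we claim no novelty for it.

**DEFINITION 1:** A *pairing* of a reflexive Banach space $Z$ is a linear isomorphism $T$ of $Z$ onto $Z^*$. Its *conjugacy* and its *cosquare* are
$$f^D(z):=f^*(Tz)=\sup_{y\in Z}\big(\langle Tz,y\rangle-f(y)\big),\qquad S:=(T^*)^{-1}T,$$
where $\langle T^*z,y\rangle=\langle Ty,z\rangle$. A function $q$ is *autoconjugate* if $q^D=q$.

Since $D$ comes from a finite coupling, it satisfies conditions (A) and (B) of [**15**], as is observed there. From $\langle Tz,y\rangle=\langle Ty,Sz\rangle$ and the biconjugation theorem we get
$$f^{DD}=f\circ S\qquad\text{for every closed proper convex } f. \tag{1}$$
Compare [**9**, **17**]. Let $\mathcal N$ be the set of functions $\frac12\|\cdot\|^2$ associated with the equivalent norms of $Z$. It is stable under $D$, sums and positive multiples, and $(\gamma p)^D=\gamma^{-1}p^D$ for $p\in\mathcal N$ and $\gamma>0$. The next lemma is a form of Asplund's averaging [**1**].

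**LEMMA 2.** *Let $1\leqslant\lambda<2$ and suppose that $\sup_{t\in\mathbb Z}\lambda^{-|t|}\|S^t\|^2<\infty$. Define elements of $\mathcal N$ by*
$$p_0(z):=\tfrac12\sup_{t\in\mathbb Z}\lambda^{-|t|}\|S^tz\|^2,\qquad p_{j+1}:=\tfrac12(p_j+p_j^D),$$
*and let $\gamma_j$ be the least number such that $p_j\leqslant\gamma_jp_j^D$. Then, for $j\geqslant1$,*
$$p_j^D\leqslant\lambda p_j,\qquad \gamma_{j+1}\leqslant\tfrac12\lambda(1+\gamma_j).$$
*Consequently, for each $\gamma>\lambda^2/(2-\lambda)$ some $p\in\mathcal N$ satisfies $p^D\leqslant p\leqslant\gamma p^D$.*

PROOF: By (1), the inequalities $\lambda^{-1}p\leqslant p^{DD}\leqslant\lambda p$ hold for $p_0$ and pass to positive combinations. Applying $D$ shows that they pass from $p$ to $p^D$. So they hold for every $p_j$, and
$$p_{j+1}^D\leqslant\tfrac12(p_j^D+p_j^{DD})\leqslant\lambda p_{j+1}.$$
For $j\geqslant1$ it follows that $p_{j+1}\leqslant\lambda p_j$, hence $p_j^D\leqslant\lambda p_{j+1}^D$, and
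$$p_{j+1}\leqslant\tfrac12(1+\gamma_j)p_j^D\leqslant\tfrac12\lambda(1+\gamma_j)p_{j+1}^D.$$
Thus $\limsup\gamma_j\leqslant\lambda/(2-\lambda)$. Finally, $p:=\sqrt\lambda\,p_j$ satisfies $p^D\leqslant p\leqslant\lambda\gamma_jp^D$. ∎

**LEMMA 3.** *For a pairing $T$ the following are equivalent:*

(a) *some autoconjugate function is finite on a neighbourhood of $0$;*

(b) $\sup_{t\in\mathbb Z}\|S^t\|<\infty$;

(c) *$T$ is an isometry for some equivalent norm and its dual norm.*

PROOF: A function $q$ as in (a) is closed, proper and convex, so it is continuous at $0$. Hence $q\leqslant\mu$ on some ball centred at $0$, of radius $\varrho>0$ say. Then $q(z)=q^*(Tz)\geqslant\varrho\|Tz\|-\mu$, so $\{q\leqslant\mu\}$ is a bounded neighbourhood of $0$. By (1) it is mapped onto itself by $S$, which gives (b).

Assume (b) and apply Lemma 2 with $\lambda=1$. For $j\geqslant1$ we have $p_j^D\leqslant p_{j+1}^D\leqslant p_{j+1}\leqslant p_j$, and $\gamma_j\to1$. So $(p_j)$ and $(p_j^D)$ have a common limit $q\in\mathcal N$. From $p_j^D\leqslant q\leqslant p_j$ we get $p_j^D\leqslant q^D\leqslant p_j^{DD}=p_j$. Thus $q^D=q$, which is (c).

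Under (c), half the square of the new norm is a real-valued autoconjugate function. ∎

EXAMPLE 1. If $T^*=\pm T$, then $S=\pm I$ and Lemma 3 applies. This covers $X\times X^*$ for reflexive $X$, and the symplectic space of Kalton and Swanson [**11**]. It also covers each reflexive space $Z$ isomorphic both to its dual and to its square, since such a space is isomorphic to $Z\times Z^*$.

EXAMPLE 2. On $\mathbb R^2$ let $T(x,y):=(2y,x)$, so that $S(x,y)=(x/2,2y)$. The function $p(x,y):=x^2+y^2$ satisfies $p^D\leqslant p$. By Lemma 3, no autoconjugate function lies between $p^D$ and $p$. Hence [**15**, Proposition 6] needs an additional hypothesis such as symmetry. The results of [**15**] on monotone operators are unaffected.

## 3. NORMS WITH FEW OPERATORS

We write $|\cdot|$ for Euclidean norms, $B_n$ for the Euclidean unit ball of $\mathbb R^n$, and $\|\cdot\|_{op}$ for the Euclidean operator norm of a matrix. For a real $n\times n$ matrix $C$ we put
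$$\tau(C):=n^{-1}\operatorname{tr}C,\qquad |C|_2:=\tau(C^{\mathsf T}C)^{1/2},\qquad C_0:=C-\tau(C)I.$$
Note that $|C_0|_2\leqslant|C|_2\leqslant\|C\|_{op}$.

Let $J$ be the disjoint union of four sets $J_1,\dots,J_4$, each with $N:=n\lceil\log n\rceil$ elements. Given vectors $x_\nu\in\mathbb R^n$ $(\nu\in J)$, define $U:\mathbb R^J\to\mathbb R^n$ by $Ua:=\sum_\nu a_\nu x_\nu$. The exponent conjugate to $r$ is denoted by $r'$.

**LEMMA 4.** *Fix $r\in(1,2)$, $\delta\in(0,1)$, $\eta,\rho>0$ and an integer $s\geqslant1$. For all large $n$ there are vectors $x_\nu\in\mathbb R^n$ $(\nu\in J)$ with the following properties.*

(a) *The matrix $U^{\mathsf T}U-I$ has norm at most $\delta$ from $\ell_r(J)$ to $\ell_{r'}(J)$.*

(b) *For each $\alpha\in\{1,\dots,4\}$ one has $\big\|\frac nN\sum_{\nu\in J_\alpha}x_\nu x_\nu^{\mathsf T}-I\big\|_{op}\leqslant\delta$.*

(c) *Let $\|C\|_{op}\leqslant\rho$. Suppose that, for some $\alpha$, each $Cx_\nu$ with $\nu\in J_\alpha$ lies within Euclidean distance $\eta$ of $\operatorname{span}\{x_\mu:\mu\in L_\nu\}$, where $L_\nu\subset J$ has $s$ elements. Then $|C_0|_2\leqslant4\eta$.*

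PROOF: Take independent copies $x_\nu$ of a centred Gaussian vector $x$ with covariance $I/n$. We show that all three properties hold with probability tending to $1$. We use Bernstein's inequality in the form
$$\mathbb P\big(|\langle Qx,x\rangle-\tau(Q)|>t\big)\leqslant2\exp(-nt^2/8\beta^2)\qquad(\|Q\|_{op}\leqslant\beta,\ 0<t\leqslant\beta). \tag{2}$$

The singular values of an $N\times n$ standard Gaussian matrix lie within $2\sqrt n$ of $\sqrt N$ with probability at least $1-2e^{-n/2}$ [**5**, Theorem II.13]. This gives (b), and (b) implies $\|U^{\mathsf T}U-I\|_{op}\leqslant8\lceil\log n\rceil$.

Apply (2) with $Q=I$ to the vectors $x_\nu$ and $(x_\mu\pm x_\nu)/\sqrt2$, $\mu\neq\nu$. With probability tending to $1$, every entry of $U^{\mathsf T}U-I$ has modulus at most $n^{-1/3}$. By the Riesz–Thorin theorem, the norm in (a) is then at most
$$(n^{-1/3})^{2/r-1}\,(8\lceil\log n\rceil)^{2-2/r},$$
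which tends to $0$. This gives (a), and (a) implies $|x_\nu|\leqslant2$.

For (c), first fix a matrix $C$ with $\|C\|_{op}\leqslant\rho$ and $|C_0|_2\geqslant3\eta$, and a subspace $V$ of dimension at most $s$. If $\Pi$ is the orthogonal projection onto $V^\perp$, then
$$\operatorname{dist}(Cx,V+\mathbb Rx)^2=|\Pi C_0x|^2-\langle\Pi C_0x,x\rangle^2/|\Pi x|^2.$$
The normalised traces of $C_0^{\mathsf T}\Pi C_0$, $\Pi C_0$ and $\Pi$ differ from $|C_0|_2^2$, $0$ and $1$ by $O(1/n)$. By (2), outside an event of exponentially small probability,
$$|\Pi C_0x|^2\geqslant8\eta^2,\qquad|\langle\Pi C_0x,x\rangle|\leqslant\eta,\qquad|\Pi x|^2\geqslant\tfrac12.$$
So there are $c>0$ and $n_0$, depending only on $s,\eta,\rho$, such that
$$\mathbb P\big(\operatorname{dist}(Cx,V+\mathbb Rx)\leqslant2\eta\big)\leqslant e^{-cn}\qquad(n\geqslant n_0). \tag{3}$$

Now fix $\alpha$ and the sets $L_\nu$ as well. Join two distinct elements $\mu,\nu$ of $J_\alpha$ when $\mu\in L_\nu$ or $\nu\in L_\mu$. This graph has at most $sN$ edges. By Turán's theorem it has an independent set $J'$ with at least $N/(2s+1)$ elements. Condition on the $x_\mu$ with $\mu\notin J'$. For $\nu\in J'$, the spaces $\operatorname{span}\{x_\mu:\mu\in L_\nu\setminus\{\nu\}\}$ are then fixed, while the $x_\nu$ remain independent. By (3), the event
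$$\operatorname{dist}\big(Cx_\nu,\operatorname{span}\{x_\mu:\mu\in L_\nu\}\big)\leqslant2\eta\quad\text{for all }\nu\in J_\alpha \tag{4}$$
has probability at most $\exp\big(-cnN/(2s+1)\big)$.

The ball $\{\|C\|_{op}\leqslant\rho\}$ contains an $\eta/2$-net with at most $(1+4\rho/\eta)^{n^2}$ points. If (a) holds and (c) fails, then some point $C$ of the net with $|C_0|_2\geqslant3\eta$ satisfies (4) for some $\alpha$ and some $(L_\nu)$. The probability of this is at most
$$4\,(4N)^{sN}(1+4\rho/\eta)^{n^2}\exp\big(-cn^2\log n/(2s+1)\big),$$
which tends to $0$. ∎

Let $R\geqslant1$, and take such vectors with $\delta\leqslant R^{-2}$. For a weight $w\in[R^{-1},R]^J$ put
$$P_w:=\{U(wa):\|a\|_r\leqslant1\},\qquad K_w:=(B_n+P_w)\cap P_{1/w}^{\circ}.$$
Here operations on weights are coordinatewise and $^\circ$ denotes the polar. By (a),
$$|Ua|^2\leqslant\|a\|_2^2+\delta\|a\|_r^2. \tag{5}$$
Hence $P_w\subset2RB_n$, and
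$$(2R)^{-1}B_n\subset K_w\subset3RB_n. \tag{6}$$
Let $\|\cdot\|_w$ be the norm with unit ball $K_w$, and let $\|\cdot\|_w^*$ be its dual with respect to the scalar product.

**LEMMA 5.** (a) *One has $\|x_\nu\|_w\leqslant2/w_\nu$ and $\|x_\nu\|_w^*\leqslant w_\nu$.*

(b) *One has $\frac12\|\cdot\|_{1/w}\leqslant\|\cdot\|_w^*\leqslant5\|\cdot\|_{1/w}$.*

(c) *If $w'\leqslant\lambda w$ with $\lambda\geqslant1$, then $\|\cdot\|_w\leqslant\lambda\|\cdot\|_{w'}$.*

(d) *There is a norm $\psi$ with $\|\cdot\|_w\leqslant\psi\leqslant\sqrt3\,\|\cdot\|_w$ and*
$$\psi(y+y')^2+\psi(y-y')^2\leqslant2^{2/r}\big(\psi(y)^2+\psi(y')^2\big). \tag{7}$$

PROOF: By Lemma 4(a), $|\langle u,u'\rangle|\leqslant1+\delta R^2\leqslant2$ for $u\in P_w$ and $u'\in P_{1/w}$. Hence $P_w\subset2K_w$. Also $P_{1/w}\subset K_w^\circ$ by definition. These two inclusions give (a).

Let $y\in K_w$ and $y'\in K_{1/w}$. Write $y=b+u$ and $y'=b'+u'$, with $b,b'\in B_n$, $u\in P_w$ and $u'\in P_{1/w}$. Then
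$$\langle y,y'\rangle=\langle b,b'\rangle+\langle u,y'\rangle+\langle y,u'\rangle-\langle u,u'\rangle\leqslant5,$$
so $K_{1/w}\subset5K_w^\circ$. Conversely, $K_w^\circ$ is the closed convex hull of $(B_n+P_w)^\circ$ and $P_{1/w}$. The first set lies in $B_n\cap P_w^\circ\subset K_{1/w}$, and the second lies in $2K_{1/w}$. This proves (b).

Assertion (c) follows from $P_{w'}\subset\lambda P_w$ and $P_{1/w}\subset\lambda P_{1/w'}$.

For (d), take
$$\psi(y)^2:=\min\big\{|b|^2+\|a\|_r^2:y=b+U(wa)\big\}+\|w^{-1}U^{\mathsf T}y\|_{r'}^2.$$
Replacing both sums by maxima gives $\|y\|_w^2$, whence the comparison of norms. By Clarkson's theorem [**4**], the norms of $\ell_r$, $\ell_2$ and $\ell_{r'}$ satisfy (7). Adding and subtracting optimal decompositions of $y$ and $y'$ gives (7) for $\psi$. ∎

A norm satisfying (7) with $r=2$ obeys the parallelogram law, as one sees by substituting $y\pm y'$ for $y,y'$. By compactness of the Banach–Mazur compacta, each $n$ therefore has an exponent $r(n)<2$ with the following property. Every normed space of dimension at most $n$ which satisfies (7) with $r=r(n)$ is within Banach–Mazur distance $2/\sqrt3$ of a Euclidean space.

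We now apply Lemma 4 once for each $k\geqslant1$, starting with $r_1:=3/2$. At stage $k$ we take $r=r_k$ and
$$m=m_k:=2k^2+1,\qquad R:=e^k,\qquad\rho:=6R^2,\qquad\eta:=4e^{-k/2},\qquad\delta:=(6mR^4)^{-1}.$$
We choose $s$ with $s^{1-2/r}\leqslant R^{-2}/2$. We then choose $n=n_k$ so large that Lemma 4 applies and
$$n_k\geqslant\rho e^kd_k,\qquad\text{where }d_k:=\sum_{l<k}m_ln_l.$$
Finally we set $r_{k+1}:=\max\big(r_k,r(n_k)\big)$.

Let $h_1,\dots,h_4$ be the functions $\cos,-\cos,\sin,-\sin$. For $\theta\in\mathbb R$, let $F^k_\theta$ be $\mathbb R^{n_k}$ with the norm $\|\cdot\|_\theta:=\|\cdot\|_{w(\theta)}$, where
$$w(\theta)_\nu:=\exp\big(kh_\alpha(\theta)\big)\qquad(\nu\in J_\alpha).$$
Since $w(\theta+\pi)=1/w(\theta)$, Lemma 5(b) identifies $(F^k_\theta)^*$ with $F^k_{\theta+\pi}$, with constants independent of $k$ and $\theta$. Lemma 5(c) gives
$$\|\cdot\|_\theta\leqslant\exp\big(k\min(|\theta-\theta'|,2)\big)\,\|\cdot\|_{\theta'}. \tag{8}$$

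**LEMMA 6.** *Let $C:F^k_\theta\to F^k_{\theta'}$ have norm at most $1$. Then:*

(a) *$\|C\|_{op}\leqslant\rho$ and $|C_0|_2\leqslant16e^{-k/2}$;*

(b) *if $C$ has rank at most $d_k$, then $|\tau(C)|\leqslant e^{-k}$;*

(c) *if $C$ factors by two contractions through an $\ell_2$-sum of spaces $F^l_\varphi$ with $l>k$, then $|\tau(C)|\leqslant8e^{-k}$.*

PROOF: The bound $\|C\|_{op}\leqslant\rho$ follows from (6). It gives (b), since then $|\tau(C)|\leqslant\rho d_k/n_k$.

Choose $\alpha,\beta$ with $h_\alpha(\theta)\geqslant1/2$ and $h_\beta(\theta')\leqslant-1/2$. By Lemma 5(a),
$$\|x_\nu\|_\theta\leqslant2e^{-k/2}\quad(\nu\in J_\alpha),\qquad\|x_\nu\|^*_{\theta'}\leqslant e^{-k/2}\quad(\nu\in J_\beta). \tag{9}$$
For $\nu\in J_\alpha$ we can thus write $Cx_\nu=2e^{-k/2}(b+Ua)$ with $|b|\leqslant1$ and $\|a\|_r\leqslant R$. Let $a'$ be obtained from $a$ by replacing its $s$ coordinates of largest modulus by $0$. Then $\|a'\|_\infty\leqslant s^{-1/r}R$, so $\|a'\|_2^2\leqslant s^{1-2/r}R^2\leqslant1/2$. By (5), $|Ua'|\leqslant1$. Hence $Cx_\nu$ is within $\eta$ of the span of $s$ of the vectors $x_\mu$, and Lemma 4(c) completes the proof of (a).

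In (c), Lemma 5(d) gives the $\ell_2$-sum a $\sqrt3$-equivalent norm satisfying (7) with $r=r(n_k)$. Its subspaces of dimension at most $n_k$ are therefore within distance $2$ of Euclidean spaces. So $C=VW$, where $W$ maps $F^k_\theta$ into a Euclidean space, $\|W\|\leqslant1$ and $\|V\|\leqslant2$. By Lemma 4(b) and (9),
$$\tau(W^{\mathsf T}W)\leqslant\frac2N\sum_{\nu\in J_\alpha}|Wx_\nu|^2\leqslant8e^{-k},\qquad\tau(VV^{\mathsf T})\leqslant\frac2N\sum_{\nu\in J_\beta}|V^{\mathsf T}x_\nu|^2\leqslant8e^{-k}.$$
The Cauchy–Schwarz inequality gives $|\tau(VW)|\leqslant8e^{-k}$. ∎

## 4. NONEXISTENCE OF AUTOCONJUGATE FUNCTIONS

At stage $k$, for $j\in\mathbb Z/m\mathbb Z$, put $\theta_j^+:=2\pi j/m$ and $\theta_j^-:=\theta_j^++\pi$. For a sign $\sigma$, identified with $\pm1$, define
$$E_k^\sigma:=\Big(\bigoplus_jF^k_{\theta_j^\sigma}\Big)_{\ell_2},\qquad Z^\sigma:=\Big(\bigoplus_{k\geqslant1}E_k^\sigma\Big)_{\ell_2},\qquad Z:=Z^+.$$
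The space $Z$ is separable. It has an equivalent norm satisfying (7) with $r=3/2$. That norm is uniformly non-square, so $Z$ is superreflexive by James's theorem [**10**].

The coordinatewise scalar product identifies $Z^*$ with $Z^-$, up to equivalence of norms. We therefore regard the pairings of $Z$, and their transposes, as isomorphisms of $Z^+$ onto $Z^-$.

Define $T_0$ on the $k$th summand by $(T_0y)_j:=y_{j+(m+1)/2}$. Since $\theta^+_{j+(m+1)/2}=\theta_j^-+\pi/m$, inequality (8) bounds this map and its inverse by $e^{\pi k/m}\leqslant e^{\pi/3}$. So $T_0$ is a pairing of $Z$. The transpose of a permutation matrix is its inverse, so the cosquare of $T_0$ is the shift $(S_0y)_j=y_{j+1}$. Using (8) again,
$$\big\|S_0^t|_{E_k^+}\big\|\leqslant\exp\min\big(\pi|t|/k,\,2k\big)\leqslant\exp\sqrt{2\pi|t|}\qquad(t\in\mathbb Z). \tag{10}$$

To treat all pairings at once, we associate scalar matrices with operators. For a bounded operator $A:Z^\sigma\to Z^{\sigma'}$, let $A_{jl}:F^k_{\theta_l^\sigma}\to F^k_{\theta_j^{\sigma'}}$ be the blocks of its compression to the $k$th summand. Define the $m\times m$ matrices
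$$\Phi_k(A):=\big(\tau(A_{jl})\big)_{j,l},\qquad\Theta:=\operatorname{diag}\big(e^{i\theta_j^+}\big).$$
Then $\Phi_k(I)=I$, and $\Phi_k(T^*)=\Phi_k(T)^{\mathsf T}$ for every pairing $T$.

**LEMMA 7.** *For bounded operators $A:Z^\sigma\to Z^{\sigma'}$ and $A':Z^{\sigma''}\to Z^\sigma$ one has*

(a) $\|\Phi_k(A)\|_{op}\leqslant3\|A\|$;

(b) $\|\sigma\sigma'\Phi_k(A)\Theta-\Theta\Phi_k(A)\|_{op}\leqslant6\|A\|/k$;

(c) $\|\Phi_k(AA')-\Phi_k(A)\Phi_k(A')\|_{op}\leqslant265\,m_k^2e^{-k}\|A\|\,\|A'\|$.

PROOF: We may assume that $A$ and $A'$ are contractions. Write $\Phi:=\Phi_k(A)$, fix $\alpha$, and put $H:=\operatorname{diag}\big(h_\alpha(\theta_j^+)\big)$.

Let $\xi,\zeta\in\mathbb R^m$ and $\nu\in J_\alpha$. By Lemma 5(a), the vector $(\xi_lx_\nu)_l$ has norm at most $2|e^{-k\sigma H}\xi|$ in $E_k^\sigma$. As a functional on $E_k^{\sigma'}$, the vector $(\zeta_jx_\nu)_j$ has norm at most $|e^{k\sigma'H}\zeta|$. Hence
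$$\Big|\sum_{j,l}\zeta_j\xi_l\langle A_{jl}x_\nu,x_\nu\rangle\Big|\leqslant2\,|e^{-k\sigma H}\xi|\,|e^{k\sigma'H}\zeta|.$$
By Lemmas 4(b) and 6(a), the average of $\langle A_{jl}x_\nu,x_\nu\rangle$ over $\nu\in J_\alpha$ differs from $\tau(A_{jl})$ by at most $\rho\delta$. Therefore
$$\|e^{-k\sigma'H}\,\Phi\,e^{k\sigma H}\|_{op}\leqslant2+R^2m\rho\delta=3.$$
The same bound holds for $-H$, which corresponds to another value of $\alpha$.

The entire function $G(u):=e^{-u\sigma'H}\Phi e^{u\sigma H}$ has a norm which depends only on $\operatorname{Re}u$. By the three lines theorem, this norm is at most $3$ for $|\operatorname{Re}u|\leqslant k$. Taking $u=0$ gives (a). Cauchy's estimate for $G'(0)$ gives
$$\|\sigma\Phi H-\sigma'H\Phi\|_{op}\leqslant3/k.$$
The real and imaginary parts of $\Theta$ are two of the matrices $H$, so (b) follows.

For (c), split the identity of $Z^\sigma$ into the projections onto the summands before, at and after stage $k$. This gives
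$$(AA')_{jl}=C^{<}+\sum_vA_{jv}A'_{vl}+C^{>}.$$
By Lemma 6(b) and (c), $|\tau(C^<)|+|\tau(C^>)|\leqslant9e^{-k}$. By Lemma 6(a),
$$\big|\tau(A_{jv}A'_{vl})-\tau(A_{jv})\tau(A'_{vl})\big|\leqslant|(A_{jv})_0|_2\,|(A'_{vl})_0|_2\leqslant256e^{-k}.$$
So each entry of the $m\times m$ matrix in (c) has modulus at most $265me^{-k}$. ∎

We can now state the main result.

**THEOREM 8.** *The separable superreflexive space $Z$ is isomorphic to its dual and has the following properties.*

(a) *No pairing of $Z$ has an autoconjugate function which is finite on a neighbourhood of $0$.*

(b) *For the pairing $T_0$ and each $\varepsilon>0$, some $p\in\mathcal N$ satisfies $p^D\leqslant p\leqslant(1+\varepsilon)p^D$.*

For any pairing, a large multiple $p$ of $\|\cdot\|^2$ satisfies $p^D\leqslant p$. By (a), no autoconjugate function lies between $p^D$ and $p$. The finiteness condition in (a) cannot be dropped. Indeed, half the sum of the squared Euclidean norms of the components of $z$ is a function with values in $[0,+\infty]$ which is autoconjugate for $T_0$, since $T_0$ permutes the components.

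**COROLLARY 9.** *No equivalent norm makes $Z$ isometric to its dual. No pairing of $Z$ is symmetric or skew-symmetric, and $Z$ is not isomorphic to a space of the form $X\times X^*$, although $Z\times Z$ is.*

This follows from Theorem 8, Lemma 3 and Example 1. The finite-dimensional counterpart is stated in terms of the Banach–Mazur distance $d$.

**THEOREM 10.** *For all $\varepsilon>0$ and $M\geqslant1$ there is a finite-dimensional normed space $E$ such that $d(E,E^*)\leqslant1+\varepsilon$, while $d(E,F)>M$ for every space $F$ of the same dimension which is isometric to its dual.*

Both theorems rest on the following index. Call an isomorphism *$\kappa$-bounded* if it and its inverse have norm at most $\kappa$.

**PROPOSITION 11.** *Let $\kappa\geqslant1$. For every sufficiently large $k$ one can assign a number $\omega(A)\in[-m_k,m_k]$ to each $\kappa$-bounded isomorphism $A:Z^\sigma\to Z^{\sigma'}$, in such a way that:*

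(a) *$\omega(A)\in\mathbb Z$ if $\sigma=\sigma'$, and $\omega(A)\in\frac12+\mathbb Z$ if $\sigma\neq\sigma'$;*

(b) *$\omega(AA')=\omega(A)+\omega(A')$ whenever $A$, $A'$ and $AA'$ are $\kappa$-bounded;*

(c) *$\omega(T^*)=-\omega(T)$ whenever $T,T^*:Z^+\to Z^-$ are $\kappa$-bounded.*

*The same holds with $E_k^\pm$ in place of $Z^\pm$.*

PROOF: Operators between the spaces $E_k^\pm$ can be extended by $0$, so Lemma 7 applies to them too, and the proof is the same in both cases. Below, $o(1)$ denotes a matrix whose operator norm tends to $0$ as $k\to\infty$, uniformly over all $\kappa$-bounded isomorphisms.

For a sign $\chi$ and an invertible $m\times m$ matrix $a$, put
$$g_\chi(a):=\chi\,a\Theta a^{-1}\Theta^{-1},\qquad\omega_\chi(a):=\frac1{2\pi i}\operatorname{tr}\log g_\chi(a).$$
The second quantity is defined when $\|g_\chi(a)-I\|_{op}<1$, using the principal logarithm. Since $m$ is odd,
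$$\exp\big(2\pi i\,\omega_\chi(a)\big)=\det g_\chi(a)=\chi^m=\chi. \tag{11}$$
Thus $\omega_\chi(a)$ is an integer if $\chi=1$, and lies in $\frac12+\mathbb Z$ if $\chi=-1$. It equals the sum of the arguments of the $m$ eigenvalues of $g_\chi(a)$ divided by $2\pi$, so $|\omega_\chi(a)|\leqslant m$.

Let $A:Z^\sigma\to Z^{\sigma'}$ be $\kappa$-bounded, and put $a:=\Phi_k(A)$ and $\chi:=\sigma\sigma'$. Since $m_k^2e^{-k}\to0$, Lemma 7(c) gives $a\Phi_k(A^{-1})=I+o(1)$. By Lemma 7(a), for large $k$ the matrix $a$ is invertible, and $a$ and $a^{-1}$ have norm at most $4\kappa$. By Lemma 7(b),
$$g_\chi(a)-I=(\chi a\Theta-\Theta a)a^{-1}\Theta^{-1}=o(1).$$
We set $\omega(A):=\omega_\chi(a)$, and (a) holds.

For (b), let $a'$ and $\chi'$ correspond to $A'$. We have
$$g_{\chi\chi'}(aa')=\big(a\,g_{\chi'}(a')\,a^{-1}\big)\,g_\chi(a),$$
and both factors are $I+o(1)$. For matrices $g,g'$ within $1/4$ of $I$ one has
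$$\operatorname{tr}\log(gg')=\operatorname{tr}\log g+\operatorname{tr}\log g'.$$
Indeed, the difference is continuous in $(g,g')$, takes values in $2\pi i\mathbb Z$, and vanishes at $(I,I)$. Hence $\omega_{\chi\chi'}(aa')=\omega(A)+\omega(A')$.

By Lemma 7(c), $\Phi_k(AA')=aa'+o(1)$. So the segment from $aa'$ to $\Phi_k(AA')$ consists of matrices with uniformly bounded inverses, and $g_{\chi\chi'}=I+o(1)$ along it. On this segment $\omega_{\chi\chi'}$ is continuous, hence constant by (11). This proves (b).

For (c), the transpose of $g_\chi(a^{\mathsf T})$ is $\chi\Theta^{-1}a^{-1}\Theta a$. Conjugation by $a\Theta$ turns it into $\chi\Theta a\Theta^{-1}a^{-1}=g_\chi(a)^{-1}$. So the eigenvalues of $g_\chi(a^{\mathsf T})$ are the reciprocals of those of $g_\chi(a)$. All of them lie in the open right half-plane, and therefore $\omega_\chi(a^{\mathsf T})=-\omega_\chi(a)$. ∎

PROOF OF THEOREM 8: By (10), Lemma 2 applies to $T_0$ for every $\lambda\in(1,2)$. This gives (b).

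Suppose that (a) fails for some pairing $T$. By Lemma 3 there is $\kappa$ such that $T$, $T^*$ and all the powers $S^t$ of the cosquare are $\kappa$-bounded. Fix $k$ and $\omega$ as in Proposition 11. Since $T=T^*S$,
$$\omega(S)=\omega(T)-\omega(T^*)=2\omega(T),$$
which is an odd integer. By induction, $\omega(S^t)=t\,\omega(S)$ for all $t\geqslant1$. For $t>m_k$ this contradicts $|\omega(S^t)|\leqslant m_k$. ∎

PROOF OF THEOREM 10: Consider the pairing $T_0$ of $E_k^+$, with $k$ so large that $\lambda:=e^{2\pi/k}\leqslant3/2$. By (10), the function $p_0$ of Lemma 2 is half the square of the norm of $E_k^+$. By Lemma 5(b) and the bounds on $T_0$, there is a constant $\Lambda\geqslant1$, independent of $k$, with $\Lambda^{-1}p_0\leqslant p_0^D\leqslant\Lambda p_0$. By induction, $\Lambda^{-j}p_0\leqslant p_j\leqslant\Lambda^jp_0$. Thus $\gamma_1\leqslant\Lambda^3$, and Lemma 2 gives
$$\gamma_j\leqslant\frac\lambda{2-\lambda}+\Big(\frac34\Big)^{j-1}\Lambda^3.$$
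We can therefore fix $j\geqslant1$ so that $\lambda\gamma_j\leqslant(1+\varepsilon)^2$ for all large $k$.

Let $E$ be $E_k^+$ with the norm $\sqrt{2p_j}$. Since $\lambda^{-1}p_j^D\leqslant p_j\leqslant\gamma_jp_j^D$, we have $d(E,E^*)\leqslant1+\varepsilon$. Also $d(E,E_k^+)\leqslant\Lambda^j$.

Suppose that $d(E,F)\leqslant M$, where $F$ is isometric to $F^*$. Then $E_k^+$ carries a norm between $\|\cdot\|$ and $M\Lambda^j\|\cdot\|$ for which some pairing $T$ is an isometry. The maps $T^*$ and $S^t$ are then isometries too. As maps between the spaces $E_k^\pm$, all of them are $\kappa$-bounded, with $\kappa$ independent of $k$. For large $k$, Proposition 11 gives the same contradiction as in the preceding proof. ∎
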